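# Sharp Guarantees for Batch Hill-Climbing under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch Hill-Climbing scores $P$ random perturbations of a policy and moves to the best one. Song et al. analyzed it on smooth, strongly concave rewards in dimension $d$, with errors of size $\Lambda$ and up to $W$ arbitrarily low scores per batch. For $T$ rounds, their theorem needs a batch exponential in $d\sqrt T$, and its error term grows like $\sqrt T$. We show that $P\ge 2W+2$ suffices, and that the last iterate converges linearly to an explicit noise floor. The threshold $2W+2$ is exact when the current policy has no reliable score. Let $\kappa$ be the condition number and $N=P/(W+1)$. For subexponential $\kappa$ and $N\ge3$, reducing the optimality gap from $\Delta_0$ to a level $\epsilon$ above the floor takes $\Theta\big(\frac{\kappa d}{\log N}\log\frac{\Delta_0}{\epsilon}\big)$ rounds. Under explicit growth conditions, the worst-case error after $T$ rounds is
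$$(2+o(1))\,\Lambda\Big(1+\frac{\kappa}{M^{2/(d-1)}-1}\Big),\qquad M=N\,T^{1/(W+1)}.$$
The lower bounds on the rate and the error hold for every step-size rule.

## I. Introduction

A robot that adapts on hardware must learn from a few unreliable rollouts. Small errors can be biased and correlated, and an occasional fall can make a good policy look arbitrarily bad. For this setting, Song et al. [1] proposed *Batch Hill-Climbing* (BHC) as the adaptation operator in evolutionary meta-learning.

Their theorem concerns $(\mu,\rho)$-strongly concave rewards on a domain of diameter $D$. It assumes $P\ge W+e^{3sd\log(d)\sqrt T}$. It concludes, with probability $1-Te^{-s}$, that either the average regret is $O(T^{-1/2})+D\phi$ or some iterate is $D\phi$-optimal. The hypothesis on $\phi$ forces $\phi>\frac{16}{7}\sqrt{T(\rho-\mu)\Lambda}$. The guarantee therefore weakens as the run gets longer, and it does not cover the batches of size ten used in their experiments.

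We ask: *what exactly does a batch of size $P$ buy against this noise?* The answer depends on a single random variable, the $(W+1)$-th largest cosine between $P$ random directions and a fixed one. Our contributions are:

1. We prove last-iterate linear convergence, and regret $O(1/T)$ above an explicit floor, for the unmodified algorithm with any fixed step size and any $P\ge2W+2$.
2. We determine the best error attainable by any step-size rule, including its leading constant.
3. We prove matching upper and lower bounds on the number of rounds, jointly in $d$, $\kappa$, $P$, $W$ and the accuracy.

## II. Related Work

### A. Hill-Climbing and Evolution Strategies

BHC is a $(1+P)$ evolution strategy. Expected order statistics appear as progress coefficients in the classical asymptotic theory of these methods [3]. Jägersküpper [4] proved that, without noise, the speed-up from a batch is at most logarithmic in its size. He also showed that the $(1+1)$ strategy with the one-fifth rule needs $\Theta(\kappa d)$ steps to halve the error on a quadratic with two eigenvalues. We borrow that quadratic for our lower bound on the rate. For general smooth strongly convex functions and $P=1$, Morinaga et al. [5] bound the noiseless halving time between orders $d$ and $\kappa d$.

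### B. Optimization with Adversarial Noise

The strongest earlier guarantee for noisy hill-climbing that we know is for Gradientless Descent [2]. It converges linearly down to error $60\kappa d\Lambda$ under a bounded deterministic perturbation. Comparison-based coordinate search has a worst-case floor of the same order [6], and [7] gives noise-limited bounds for an evolution strategy with adapted directions. The floors in [2, 6] do not improve with the batch size, and they allow no unbounded errors.

Other algorithms make other trade-offs. Robust regression handles gross errors [8]. Without gross errors, a gradient estimator built from numerical values reaches error $O(\sqrt{\kappa d}\,\Lambda)$, which is nearly optimal for moderate $\kappa$ [9]. Exact comparisons permit acceleration [6, 10]. Our lower bounds show that, with polynomial resources, no tuning of BHC attains that floor or those rates.

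### C. Optimization over Balls

We compare a round of BHC with exact optimization over a smaller sphere. This connects it to ball-oracle and ball-proximal methods [11, 12], where the segment argument of Lemma A.9 is a standard tool.

## III. Preliminaries

### A. Problem Setup

Let $d\ge2$, and let $f:\mathbb R^d\to\mathbb R$ be $(\mu,\rho)$-strongly concave (Definition A.1), with maximizer $\theta^{\rm opt}$. Write
$$\kappa=\rho/\mu,\qquad F(\theta)=f(\theta^{\rm opt})-f(\theta),\qquad \Delta_t=F(\theta_t).$$
In [1] the concavity assumption is made on a compact domain that implicitly contains all queries. Since BHC has no projection step, we make it on $\mathbb R^d$. We need no diameter or gradient bound.

### B. Batch Hill-Climbing

Fix integers $P>W\ge0$ and put $N=P/(W+1)$. Round $t$ has three steps.

1. Choose a radius $r_t>0$. Then draw $u^1,\dots,u^P$ independently and uniformly from the unit sphere. (In the notation of [1], $r_t=\sigma\sqrt d$.)
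2. An adversary who sees the history and the directions scores $\theta_t$ and the points $\theta_t+r_tu^i$. No score exceeds the true value by more than $\Lambda$. At least $P-W$ perturbed points are scored within $\Lambda$. We call the other scores *spoiled*.
3. Let $\theta_{t+1}$ be a point of highest score.

There are two ways to score the current point. With **fresh scores**, its score may be arbitrarily low, at no cost to the budget $W$. This includes the version that always moves, which is the one treated in the proof in [1]. With **stored scores**, $\theta_0$ is scored once within $\Lambda$, and each winner keeps the score with which it won. Every guarantee for fresh scores also holds for stored scores.

## IV. Hill-Climbing under Adversarial Noise

Subsection IV-A introduces the quantities that control BHC, and Subsection IV-B describes the guarantees. Formal statements and proofs are in the Appendix.

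### A. Overview

For a unit vector $v$, let $C$ be the $(W+1)$-th largest of $\langle u^1,v\rangle,\dots,\langle u^P,v\rangle$. For $0<a<1$ and $M>1$, define
$$c=\mathbb E\,C,\qquad p(a)=\mathbb P[C\ge a],\qquad K(a)=1+\kappa\,\frac{1-a^2}{a^2},\qquad K_M=1+\frac{\kappa}{M^{2/(d-1)}-1}.$$
Suppose that $W+1$ directions have cosine at least $a$ with a suitable target direction. Then a well-chosen radius removes a fraction $1/K(a)$ of the gap, while the noise costs at most $2\Lambda$. The two effects balance at $2K(a)\Lambda$.

| | Batch | Convergence | Error floor |
|---|---|---|---|
| Song et al. [1] | $P\ge W+e^{3sd\log(d)\sqrt T}$ | regret $O(T^{-1/2})$ | $\gtrsim D\sqrt{T(\rho-\mu)\Lambda}$ |
| Golovin et al. [2] | $W=0$ | $\widetilde O(\kappa d)$ evaluations per halving | $60\kappa d\Lambda$ |
| Theorem A.3(c) | $P\ge2W+2$ | $O(\kappa/c^2)$ rounds per halving | $O(\kappa\Lambda/c^2)$ |

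*Table I. The last row takes $s=d$, so its failure probability is at most $Te^{-d}$. For $N\ge3$ we have $1/c^2=O(1+d/\log N)$.*

### B. Step-Size Mechanisms

***Fixed.*** With any constant radius, the iterates approach an explicit floor geometrically and remain near it (Theorem A.2). This is the direct replacement for the theorem of [1].

***Scheduled.*** A predetermined decreasing radius gives the last row of Table I (Theorem A.3).

***Random.*** With stored scores, one can draw $\log r_t$ uniformly from a wide interval. For every $P>W$ and every $a$, this rule comes close to error $2K(a)\Lambda$ in $\widetilde O(K(a)/p(a))$ rounds (Theorem A.4). It needs only crude bounds on the problem parameters.

## V. Analysis and Discussion

Three questions remain.

- **Can the batch be smaller?** Not with fresh scores. If $P\le2W+1$, the adversary can make any two objectives produce the same trajectory (Theorem A.5(b)).
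- **Can the error be smaller?** No step-size rule is likely to get below $2K(a)\Lambda$ in far fewer than $1/p(a)$ rounds (Theorem A.5(a)). Together with the upper bounds, this gives the error $(2+o(1))K_M\Lambda$ (Corollary A.7). When $\log M=o(d)$, it equals $(1+o(1))\kappa d\Lambda/\log M$.
- **Can convergence be faster?** Every step-size rule needs $\Omega\big(\frac{\kappa d}{\log(eN)}\log\frac{\Delta_0}{4\epsilon}\big)$ rounds, even when $\Lambda=0$ (Theorem A.6).

Two regimes are not settled here. For fresh scores with $\log T\gg(W+1)\log N$, our bounds on the error differ by a factor logarithmic in $T$. For exponentially large $N$ or $\kappa$, we do not determine the optimal number of rounds. The exact constant for fresh scores is proved up to $N=(1+\sqrt\kappa)^{(d-1)/2}$.

## VI. Conclusion

Batch Hill-Climbing converges whenever a strict majority of $P-1$ of its scores can be trusted beyond the one it needs to move, that is, whenever $P\ge2W+2$. Its speed and accuracy improve with the logarithm of the effective batch size $P/(W+1)$, and no choice of step sizes improves on this by more than the horizon effect in $M$. Our lower bounds on the rate and the error use isotropic sampling, so they leave room for the non-isotropic variants suggested in [1].

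## References

[1] X. Song, Y. Yang, K. Choromanski, K. Caluwaerts, W. Gao, C. Finn, J. Tan. Rapidly adaptable legged robots via evolutionary meta-learning. arXiv:2003.01239.

[2] D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, Q. Zhang. Gradientless descent: high-dimensional zeroth-order optimization. arXiv:1911.06317.

[3] H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

[4] J. Jägersküpper. *Probabilistic Analysis of Evolution Strategies Using Isotropic Mutations*. Dissertation, Universität Dortmund, 2006.

[5] D. Morinaga, K. Fukuchi, J. Sakuma, Y. Akimoto. Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. *IEEE Trans. Evol. Comput.* 28(2), 2024.

[6] A. Lobanov, A. Gasnikov, A. Krasnov. Acceleration exists! Optimization problems when oracle can only compare objective function values. arXiv:2402.09014.

[7] M. Kimiaei, M. Yousefi. A direction adaptation evolution strategy for noisy derivative-free optimization. arXiv:2607.10416.

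[8] K. Choromanski et al. Provably robust blackbox optimization for reinforcement learning. *CoRL*, 2019.

[9] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

[10] P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.

[11] Y. Carmon et al. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[12] P. Richtárik, H. Li. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147.

[13] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[14] C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.* 48, 1982.

[15] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48, 2001.

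## Appendix

We state all results first and then prove them. The letter $A$ denotes a sufficiently large absolute constant.

**Definition A.1** ([1]). For $0<\mu\le\rho$, a differentiable function $f$ is *$(\mu,\rho)$-strongly concave* if, for all $x,y$,
$$\tfrac\mu2\|y-x\|^2\le f(x)+\nabla f(x)^\top(y-x)-f(y)\le\tfrac\rho2\|y-x\|^2 .$$

The floor for a fixed radius $r$ is described by
$$\Phi(a,r)=\max_{h\in\{\mu,\rho\}}\frac{\big(r^2(ha^2+\rho(1-a^2))+4\Lambda\big)^2}{8ha^2r^2},\qquad \bar\Phi(a,r)=\max\Big\{\Phi(a,r),\ \frac{\rho r^2}2+2\Lambda\Big\}.$$
The term $h=\rho$ shows that $\bar\Phi\le4\Phi$, and that $\bar\Phi=\Phi$ when $a\le1/2$.

**Theorem A.2 (fixed radius).** *Let $r_t=r$, $s>0$ and $0<a<1$. Assume one of the following:*

- *(i) $P\ge2W+2$ and $a<c$. Put $\zeta=\dfrac{2as}{(d-1)(c-a)}$.*
- *(ii) $p(a)\ge1-e^{-s}$. Put $\zeta=0$.*

*Let $\bar\Phi=\bar\Phi(a,r)$, $\bar\Delta\ge\max\{\Delta_0,\bar\Phi\}$ and $\omega=ar\sqrt{\mu/(2\bar\Delta)}$. With probability at least $1-Te^{-s}$,*
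$$\sqrt{\Delta_t}\le(1+\zeta)\sqrt{\bar\Phi}+(1-\omega)^t\sqrt{\bar\Delta}\qquad\text{for all }t\le T,$$
*and consequently*
$$\frac1T\sum_{t=0}^{T-1}\big(f(\theta^{\rm opt})-f(\theta_t)\big)\le(1+\zeta)^2\bar\Phi+\frac{(3+2\zeta)\bar\Delta}{\omega T}.$$

**Remark.** Lemma A.10 gives $c>0$ whenever $P\ge2W+2$. One can then always take $a=c/2$, for which $\zeta=2s/(d-1)$.

**Theorem A.3 (tuned radii).** *Let $\bar\Delta\ge\Delta_0$ be positive and let $s>0$. Put $\bar K=\max\{K(a),1+\sqrt\kappa\}$ and $r(D)=\sqrt{2D/\mu}\,/(a\bar K)$ for $D>0$.*

*(a) If $D\ge2\bar K\Lambda$, then $\bar\Phi(a,r(D))\le D$.*

*(b) Suppose $p(a)\ge1-e^{-s}$. Let $D_t=(1-1/\bar K)^t\bar\Delta+2\bar K\Lambda$ and $r_t=r(D_t)$. With probability at least $1-Te^{-s}$, we have $\Delta_t\le D_t$ for all $t\le T$.*

*(c) Suppose $P\ge2W+2$. Take $a=c/2$ and $\Gamma=2+2s/(d-1)$, so that $\bar K\le1+4\kappa/c^2$. For every $\epsilon\in(0,\bar\Delta)$ with $\epsilon\ge2\Gamma^2\bar K\Lambda$, a predetermined schedule gives $\Delta_T\le\epsilon$ with probability at least $1-Te^{-s}$, where*
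$$T=\lceil2\Gamma\bar K\log(2\Gamma)\rceil\,\lceil\log_4(\bar\Delta/\epsilon)\rceil .$$

**Theorem A.4 (random radii).** *Use stored scores, with any $P>W$. Let $a,\delta\in(0,1)$, $0<\eta\le1/2$, $\bar\Delta\ge\Delta_0+2\Lambda$ and $0<\epsilon\le\bar\Delta$. Draw the $\log r_t$ independently and uniformly from $[\log r_{\min},\log r_{\max}]$, where*
$$r_{\min}\le\frac{\sqrt{2\epsilon/\rho}}{2K(a)},\qquad r_{\max}\ge\sqrt{2\bar\Delta/\mu}.$$
*Then $\Delta_T\le\dfrac{2K(a)\Lambda}{1-\eta}+5\epsilon$ with probability at least $1-\delta$, provided that*
$$T\ge\frac{2K(a)}{\eta\,p(a)}\,\log\frac{r_{\max}}{r_{\min}}\,\log\frac{\bar\Delta}{\epsilon\delta}.$$

**Theorem A.5 (lower bounds on the error and the batch).**

*(a) Let $0<a<1$ and $0<\Delta\le2K(a)\Lambda$. There are a $(\mu,\rho)$-strongly concave quadratic, a start with $\Delta_0=\Delta$, and an adversary such that, for every rule for the radii,*
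$$\mathbb P[\theta_t=\theta_0\text{ for all }t\le T]\ge1-Tp(a).$$
*For a fixed radius $r$, the same holds for every $0<\Delta\le\Phi(a,r)$. Both statements hold with fresh or stored scores.*

*(b) Let $P\le2W+1$, with fresh scores and $\Lambda=0$. Suppose the radii depend on $f$ only through past iterates. For every $T$ and $\Delta>0$, there are such a quadratic with $\Delta_0=\Delta$ and an adversary for which $\mathbb P[\Delta_T\ge\Delta_0]\ge1/2$. The same holds with the average regret in place of $\Delta_T$.*

**Theorem A.6 (lower bound on the rate).** *Let $P>W$, $\Lambda=0$ and $d\ge A\log(e\kappa N)$. For every $\Delta_0>0$, there are a $(\mu,\rho)$-strongly concave quadratic, a start with gap $\Delta_0$, and an adversary with the following property. With fresh or stored scores, for every rule for the radii (even one that knows $f$), and for all $T$ and $\epsilon>0$,*
$$\mathbb P[\Delta_T\le\epsilon]\le\sqrt{\frac{\epsilon}{\Delta_0}}\;\exp\Big(\frac{100\,T\log(eN)}{\kappa d}\Big).$$

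Let $\mathrm{Err}$ be the infimum of those $\epsilon$ for which some rule for the radii ensures $\mathbb P[\Delta_T>\epsilon]\le1/2$ for all adversaries and all instances with $\Delta_0\le\bar\Delta$.

**Corollary A.7 (worst-case error).** *Let $\Lambda>0$, $\bar\Delta\ge\kappa d\Lambda$, $T\ge T_0:=(\kappa d\log(\bar\Delta/\Lambda))^3$ and $M=NT^{1/(W+1)}$. Let $d\to\infty$, with all other parameters allowed to vary.*

*(a) With stored scores, if $1+\frac{\log T_0}{W+1}=o(\min\{d,\log M\})$, then $\mathrm{Err}=(2+o(1))K_M\Lambda$.*

*(b) With fresh scores, if $1+\frac{\log T}{W+1}=o(\min\{d,\log N\})$ and $N^{2/(d-1)}\le1+\sqrt\kappa$, then $\mathrm{Err}=(2+o(1))K_M\Lambda=(2+o(1))K_N\Lambda$.*

*(c) With stored scores, if $T\ge T_0^2$ and $256\le M\le e^d$, then $\mathrm{Err}=\Theta(\kappa d\Lambda/\log M)$.*

### A. Three Lemmas

We use the standard facts that $\|\nabla F\|^2\le2\rho F$, and hence that $\sqrt F$ is $\sqrt{\rho/2}$-Lipschitz. Put
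$$\Delta^+_{t+1}=f(\theta^{\rm opt})-(\text{winning score of round }t)+\Lambda .$$
No score is too high by more than $\Lambda$, so $\Delta_{t+1}\le\Delta^+_{t+1}$.

**Lemma A.8 (one round).** *Condition on the past and on $r=r_t$. Let $0<a<1$ and $m=ar$, and let $z$ minimize $F$ on the sphere of radius $m$ about $\theta_t$. There are a number $b\in[0,\sqrt{2\rho F(z)}+\rho m]$, independent of the new directions, and a variable $C_t$ distributed as $C$, such that*
$$\Delta^+_{t+1}\le F(z)+\tfrac\rho2r^2(1-a^2)+2\Lambda-br\,(C_t-a).$$

*Proof.* Write $z=\theta_t+mv$. The Lagrange condition gives $\nabla F(z)=-\beta v$ for some real $\beta$. Comparing $z$ with the antipodal point,
$$F(z)\le F(z-2mv)\le F(z)+2m\beta+2\rho m^2 .$$
Hence $b:=\beta+\rho m\ge0$. Also $|\beta|=\|\nabla F(z)\|\le\sqrt{2\rho F(z)}$. For every unit vector $u$, smoothness at $z$ gives
$$\begin{aligned}F(\theta_t+ru)&\le F(z)-\beta r(\langle u,v\rangle-a)+\tfrac\rho2r^2\|u-av\|^2\\&=F(z)+\tfrac\rho2r^2(1-a^2)-br(\langle u,v\rangle-a).\end{aligned}$$
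Let $C_t$ be the $(W+1)$-th largest of the $\langle u^i,v\rangle$. Some unspoiled point has $\langle u^i,v\rangle\ge C_t$. The winning score is at least the true value of that point minus $\Lambda$, which proves the claim. ∎

**Lemma A.9 (toward the optimum).** *Let $X=\sqrt{2F(\theta)}$ and $\theta^{\rm opt}=\theta+Re$, with $R\ge0$ and $\|e\|=1$. For $m>0$,*
$$2F(\theta+me)\le\begin{cases}(X-m\sqrt\mu)^2,&m\le R,\\(X-m\sqrt\rho)^2,&m\ge R.\end{cases}$$

*Proof.* For $m\le R$, strong convexity along the segment gives
$$2F(\theta+me)\le(1-m/R)X^2-\mu m(R-m)=X^2-m(X^2/R+\mu R)+\mu m^2 .$$
Now use $X^2/R+\mu R\ge2\sqrt\mu X$. For $m\ge R$, use $2F(\theta+me)\le\rho(m-R)^2$ and $X\le\sqrt\rho R\le\sqrt\rho\,m$. ∎

Let $\mathrm{cap}(a)=\mathbb P[\langle u^1,v\rangle\ge a]$. We use the following standard estimates for $0\le a<1$ (see, for example, [15]):
$$\frac{(1-a^2)^{(d-1)/2}}{A(1+a\sqrt d)}\le\mathrm{cap}(a)\le(1-a^2)^{(d-1)/2},\qquad \tfrac12-\mathrm{cap}(a)\le a\sqrt d.\tag{1}$$
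The sphere satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(g^2)\le\frac2{d-1}\mathbb E\|\nabla g\|^2$ [14]. The variable $C$ is a 1-Lipschitz function of $(u^1,\dots,u^P)$. Tensorization and Herbst's argument [13, Ch. 5] therefore give
$$\mathbb E\,e^{\lambda(C-c)}\le e^{\lambda^2/(2(d-1))}\qquad(\lambda\in\mathbb R).\tag{2}$$

**Lemma A.10 (the order statistic).** *Let $0<a<1$ and $q=\mathrm{cap}(a)$.*

*(a) We have $K(a)\ge K_{1/q}$. If $q\le1/4$, then $a^2=\Omega(\min\{1,\log(1/q)/d\})$.*

*(b) If $d,M\to\infty$ and $|\log(Mq)|=o(\min\{d,\log M\})$, then $K(a)=(1+o(1))K_M$, uniformly in $\kappa$.*

*(c) We have $\frac12\min\{1,Nq/4\}^{W+1}\le p(a)\le(eNq)^{W+1}$. If $Pq\ge2(W+s)$, then $p(a)\ge1-e^{-s}$.*

*(d) If $P\ge2W+2$, then $c\ge\frac{P-2W-1}{2(P+1)\sqrt d}$. If $N\ge3$, then $c^2=\Omega(\min\{1,\log N/d\})$.*

*Proof.* Put $x=-\log(1-a^2)$, so that $K(a)=1+\kappa/(e^x-1)$. By (1),
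$$0\le\log(1/q)-\tfrac{d-1}2x\le\log\big(A(1+a\sqrt d)\big).\tag{3}$$

(a) The left inequality in (3) gives the first claim. For $a\le1/2$, the right inequality gives $\log(1/q)=O(1+a^2d)$. If $q\le1/4$, then (1) also gives $a^2d\ge1/16$. The second claim follows.

(b) Since $a^2\le\min\{1,x\}$, we have $a^2d=O(\min\{d,\log M\})$. Thus (3) gives $x=x_M+o(\min\{1,x_M\})$, where $x_M=2\log M/(d-1)$. Hence $e^x-1=(1+o(1))(e^{x_M}-1)$.

(c) Here $p(a)=\mathbb P[\mathrm{Bin}(P,q)\ge W+1]$. The upper bound is a union bound over subsets of size $W+1$. If $Nq\ge1$, the binomial has median at least $W+1$. If $Nq<1$, form $W+1$ disjoint groups of $\lfloor N\rfloor$ trials. Each contains a success with probability at least $Nq/4$. Finally, Markov's inequality gives $1-p(a)\le2^W(1-q/2)^P\le e^{W-Pq/2}$.

(d) Let $Q:(0,1)\to(-1,1)$ be the inverse of $\mathrm{cap}$. It is odd about $1/2$. We have $C=Q(B)$, where $B\sim\mathrm{Beta}(W+1,P-W)$ has mean $\bar q=(W+1)/(P+1)$. For $y\le1/2$, the density of $B$ at $y$ is at least its density at $1-y$. So $c\ge\mathbb E\,g(B)$ whenever $g$ is odd about $1/2$ and $g\le Q$ on $(0,1/2)$.

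The choice $g(y)=(1/2-y)/\sqrt d$ gives the first claim, and also the second for $3\le N\le16$. For $N>16$, take $g(y)=Q(4\bar q)(\mathbf 1_{y\le4\bar q}-\mathbf 1_{y\ge1-4\bar q})$. Markov's inequality gives $c\ge Q(4\bar q)/2$, and (a) applies. ∎

### B. Upper Bounds

Put $X_t=\sqrt{2\Delta_t}$. For a round with radius $r$, put $m=ar$ and
$$\Psi(X)=\max_{h\in\{\mu,\rho\}}(X-m\sqrt h)^2+\rho r^2(1-a^2)+4\Lambda .$$
The function $\Psi$ is convex, and $\Psi(0)=\rho r^2+4\Lambda$. Lemmas A.8 and A.9 give
$$X_{t+1}^2\le\Psi(X_t)-2b_tr(C_t-a),\qquad0\le b_t\le\sqrt{\rho\,\Psi(X_t)}+\rho m .\tag{4}$$
Expanding the squares,
$$\Psi(X)=\max_{h\in\{\mu,\rho\}}\big[X^2-2m\sqrt h\,(X-x_h)\big],\qquad x_h=\frac{hm^2+\rho r^2(1-a^2)+4\Lambda}{2m\sqrt h}.\tag{5}$$
Note that $\Phi(a,r)=\max_hx_h^2/2$.

**Proof of Theorem A.2.** Let $\bar X=\sqrt{2\bar\Phi}$. Then $\bar X\ge x_\mu,x_\rho$ and $\bar X^2\ge\Psi(0)\ge\rho r^2$. We claim that
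$$\Psi(X)\le U^2-2m\sqrt\mu\,(U-\bar X)\qquad\text{whenever }U\ge\bar X\text{ and }0\le X\le U.\tag{6}$$
At $X=U$, this follows from (5). At $X=0$, it holds because the right side exceeds $\bar X^2$ by $(U-\bar X)(U+\bar X-2m\sqrt\mu)\ge0$. Convexity of $\Psi$ gives the remaining cases.

Define $g(U)=U-m\sqrt\mu\,(1-\bar X/U)$. On $[\bar X,\infty)$ we have $0\le g'\le1$ and
$$g(U)-\bar X=(U-\bar X)(1-m\sqrt\mu/U).$$
The deterministic sequence $Y_0=\sqrt{2\bar\Delta}$, $Y_{t+1}=g(Y_t)$ is therefore nonincreasing, and
$$\bar X\le Y_t\le\bar X+(1-\omega)^tY_0.$$
It remains to show that $Z_t=(X_t-Y_t)_+$ is at most $\zeta\bar X$.

Put $U_t=Y_t+Z_t$ and $k_t=b_tr/U_t$. By (6), $\Psi(X_t)\le U_t^2$. Since also $\rho m\le\sqrt\rho\,U_t$, we get $0\le k_t\le2r\sqrt\rho$. Combine (4) and (6) with the inequality $\sqrt y\le U+(y-U^2)/(2U)$ to obtain
$$X_{t+1}\le g(U_t)-k_t(C_t-a)\le Y_{t+1}+Z_t+k_t(a-C_t).$$
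This is a Lindley recursion, as for waiting times in a queue. Since $Z_0=0$,
$$Z_t\le\max_{0\le j\le t}\ \sum_{i=j}^{t-1}k_i(a-C_i).$$

In case (ii), all $C_i\ge a$ with probability at least $1-Te^{-s}$, and then $Z_t=0$.

In case (i), put $\lambda=(d-1)(c-a)/(r\sqrt\rho)$. Each $k_i$ is determined before the directions of round $i$, and $\lambda k_i\le2(d-1)(c-a)$. By (2),
$$\mathbb E\big[e^{\lambda k_i(a-C_i)}\mid\text{past}\big]\le\exp\Big(-\lambda k_i(c-a)+\frac{\lambda^2k_i^2}{2(d-1)}\Big)\le1 .$$
Apply the maximal inequality for nonnegative supermartingales from each starting index $j<T$, and take a union bound. With probability at least $1-Te^{-s}$, we have $Z_t\le s/\lambda$ for all $t\le T$. Since $\bar X\ge x_\rho\ge r\sqrt\rho/(2a)$, we have $s/\lambda\le\zeta\bar X$.

This proves the first bound. Squaring it and using $\bar\Phi\le\bar\Delta$ gives
$$\Delta_t\le(1+\zeta)^2\bar\Phi+(3+2\zeta)\bar\Delta(1-\omega)^t.$$
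Summing over $t$ gives the regret bound. ∎

**Proof of Theorem A.3.** Let $r=r(D)$ and $Y=\sqrt{2D}$. Then $m\sqrt\mu=Y/\bar K$ and $m\sqrt\rho\le(1-1/\bar K)Y$. Also $\rho r^2(1-a^2)=(K(a)-1)\mu m^2$. Hence, for $0\le X\le Y$,
$$\Psi(X)\le\Big(1-\frac1{\bar K}\Big)^2Y^2+\frac{\bar K-1}{\bar K^2}Y^2+4\Lambda=\Big(1-\frac1{\bar K}\Big)Y^2+4\Lambda.\tag{7}$$

(a) If $D\ge2\bar K\Lambda$, the right side of (7) is at most $Y^2$. Taking $X=Y$ and using (5) gives $x_h\le Y$ for both $h$. Taking $X=0$ gives $\rho r^2+4\Lambda\le Y^2$.

(b) We have $D_{t+1}=(1-1/\bar K)D_t+2\Lambda$. On the event that all $C_t\ge a$, the claim follows by induction from (4) and (7).

(c) Run $J=\lceil\log_4(\bar\Delta/\epsilon)\rceil$ epochs of $n=\lceil2\Gamma\bar K\log(2\Gamma)\rceil$ rounds. In epoch $j=1,\dots,J$, use radius $r(E_j)$, where $E_j=4^{J-j}\epsilon/\Gamma^2$. By (a), its floor $\bar\Phi$ is at most $E_j$.

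Suppose that epoch $j$ starts with gap at most $4\Gamma^2E_j$, as the first epoch does. Apply Theorem A.2(i) with this initial bound, so that $\omega=1/(2\Gamma\bar K)$ and $\zeta=\Gamma-2$. Except with probability $ne^{-s}$, the square root of the final gap is at most
$$(\Gamma-1)\sqrt{E_j}+2\Gamma e^{-n\omega}\sqrt{E_j}\le\Gamma\sqrt{E_j}.$$
This is the hypothesis for the next epoch. After epoch $J$ the gap is at most $\epsilon$. ∎

**Proof of Theorem A.4.** Write $K=K(a)$, $\gamma=(1-\eta)/K$ and $L=\log(r_{\max}/r_{\min})$. Define $\Delta_0^+$ from the initial score. Stored scores never decrease, so $\Delta_t^+$ is nonincreasing and $\Delta_t\le\Delta_t^+\le\bar\Delta$.

We show that each round has conditional probability at least $\eta p(a)/L$ of achieving
$$\Delta^+_{t+1}\le\max\{(1-\gamma)\Delta_t^+,\,4\epsilon\}+2\Lambda.\tag{8}$$

Suppose first that $\Delta_t<\epsilon$. With probability $(\log 2)/L\ge\eta/L$, we have $r_t\le2r_{\min}$. Then every perturbed point has $F\le4\epsilon$, and (8) holds.

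Suppose next that $\Delta_t\ge\epsilon$. With $X,R,e$ as in Lemma A.9 at $\theta_t$, put
$$m_*=\min\Big\{\frac X{K\sqrt\mu},R\Big\},\qquad\psi(m)=2F(\theta_t+me)+(K-1)\mu m^2 .$$
The first term of $\psi(m_*)$ is zero if $m_*=R$. Otherwise it is at most $(1-1/K)^2X^2$, by Lemma A.9. The second term is at most $(K-1)X^2/K^2$. Thus $\psi(m_*)\le(1-1/K)X^2$. Since $\psi$ is convex and $\psi(0)=X^2$,
$$\psi(m)\le(1-\gamma)X^2\qquad\text{for }(1-\eta)m_*\le m\le m_* .$$

We have $R\ge X/\sqrt\rho$ and $K\ge1/a^2$. So $m_*/a$ lies between $X/(K\sqrt\rho)\ge2r_{\min}$ and $X/\sqrt\mu\le r_{\max}$. Hence $ar_t\in[(1-\eta)m_*,m_*]$ with probability at least $\eta/L$. Given $r_t$, the event $C_t\ge a$ has probability $p(a)$. On that event, Lemma A.8 gives $\Delta^+_{t+1}\le\psi(ar_t)/2+2\Lambda$, which implies (8).

The excess $S_t=(\Delta_t^+-2\Lambda/\gamma-4\epsilon)_+$ never increases, and (8) implies $S_{t+1}\le(1-\gamma)S_t$. Therefore
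$$\mathbb E\,S_T\le\bar\Delta\exp(-\gamma\eta p(a)T/L)\le\epsilon\delta.$$
Markov's inequality completes the proof. ∎

### C. Lower Bounds

**Proof of Theorem A.5.** (a) For $h\in\{\mu,\rho\}$, take $F(x,y)=(hx^2+\rho\|y\|^2)/2$ on $\mathbb R\times\mathbb R^{d-1}$, and start at $\theta_0=(\sqrt{2\Delta/h},0)$. A step of length $r$, whose cosine with the direction to the optimum is $\tau$, lowers $F$ by
$$G_r(\tau)=r\tau\sqrt{2h\Delta}-\tfrac{r^2}2\big(h\tau^2+\rho(1-\tau^2)\big).$$

If $\Delta\le2K(a)\Lambda$, take $h=\mu$. Then $\max_rG_r(a)=\Delta/K(a)\le2\Lambda$. If $r$ is fixed and $\Delta\le\Phi(a,r)$, take the $h$ that attains the maximum in $\Phi$. Again $G_r(a)\le2\Lambda$.

The function $G_r$ is convex and $G_r(-1)<0$. So $G_r(\tau)<2\Lambda$ for all $\tau\in[-1,a)$.

The adversary gives $\theta_0$ the score $f(\theta_0)+\Lambda$. It spoils the $W$ points of largest cosine and lowers the other scores by $\Lambda$. Then $\theta_0$ wins unless at least $W+1$ cosines reach $a$. This has probability $p(a)$ in each round, and a union bound finishes the proof.

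(b) Take $F_\pm(\theta)=\frac\rho2\|\theta\mp v\|^2$, with $\frac\rho2\|v\|^2=\Delta$ and $\theta_0=0$. In each round, list the best $W+1$ perturbed points for $F_+$ and for $F_-$. Ties have probability zero. Since $P\le2W+1$, the two lists share a point. Select the shared point of smallest index.

For either objective, the adversary spoils the current point and the other $W$ points of the corresponding list. The selected point then wins. With common randomness, the two trajectories coincide. Since $F_++F_-\ge2\Delta$ everywhere, each claim holds for at least one of the two objectives. ∎

**Remark.** The first statement of part (a) remains true if each direction has its own length. It therefore also covers Gaussian perturbations and the multi-radius batches of [2].

**Proof of Theorem A.6.** Let $n=\lfloor d/2\rfloor$, and take
$$F(x,y)=\tfrac12\big(\mu\|x\|^2+\rho\|y\|^2\big)\quad\text{on }\mathbb R^n\times\mathbb R^{d-n},\qquad\theta_0=(x_0,0).$$
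In each round, the adversary draws $J$ uniformly from $\{0,\dots,W\}$ and spoils the best $J$ perturbed points. All other scores are exact. We show that
$$\mathbb E\big[\|x_t\|/\|x_{t+1}\|\ \big|\ \text{past},r_t\big]\le1+\frac{100\log(eN)}{\kappa d}.\tag{9}$$
The event $\Delta_T\le\epsilon$ implies $\|x_0\|/\|x_T\|\ge\sqrt{\Delta_0/\epsilon}$. So (9) and Markov's inequality give the theorem.

*Step 1: the law of the accepted direction.* Fix $\theta_t=(x,y)$ and $r=r_t$. Almost surely $x\ne0$. By symmetry we may write the candidates as $\theta_t-ru$, with $u=(\xi,\xi')\in\mathbb R^n\times\mathbb R^{d-n}$. Let $u_1$ be the component of $\xi$ along $x$. Let $u_2$ be the component of $\xi'$ along $y$, or along any fixed direction if $y=0$. Put
$$G_1=\|x\|/\kappa,\quad G_2=\|y\|,\quad G=\sqrt{G_1^2+G_2^2},\quad\nu=\sqrt{u_1^2+u_2^2},\quad r'=(1-1/\kappa)r .$$
Then
$$F(\theta_t)-F(\theta_t-ru)=\rho r\,(H(u)-r/2),\qquad H(u)=G_1u_1+G_2u_2+\tfrac{r'}2\|\xi\|^2 .$$

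From here on, $\mathbb E$ refers to a uniform $u$. The law of $H(u)$ has no atoms, because $H$ is a nonconstant polynomial on the sphere. Let $q(u)$ be the measure of $\{H>H(u)\}$. The accepted direction has sub-probability density
$$w(u)=N\,\mathbb P\big[\mathrm{Bin}(P-1,q(u))\le W\big]\,\mathbf 1\{H(u)>r/2\}.$$
Thus $w$ is a nondecreasing function of $H$, with $0\le w\le N$ and $\mathbb Ew\le1$. The left side of (9) equals $1+\mathbb E[w\varphi]$, where $\varphi=\|x\|/\|x-r\xi\|-1$.

Pairing each $u$ with its reflection $u_1\mapsto-u_1$ shows that
$$\mathbb E[w\,u_1\chi]\ge0\quad\text{for every bounded }\chi\ge0\text{ that is even in }u_1.\tag{10}$$
Since $\mathbb P[\nu^2>\tau]=(1-\tau)^{(d-2)/2}$ for $0\le\tau\le1$, we also have
$$\mathbb E[w\nu^2]\le\int_0^\infty\min\{1,Ne^{-(d-2)\tau/2}\}\,d\tau=\frac{2\log(eN)}{d-2}.\tag{11}$$

*Step 2: reduction to a first moment.* Let $\mathcal G=\{\frac14\le\|\xi\|^2\le\frac34,\ \nu\le\frac1{32}\}$. By concentration on the sphere, its complement has measure $\beta=e^{-\Omega(d)}$. Put $\tau=u_1/\|\xi\|$ and $\ell=r\|\xi\|/\|x\|$. Then
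$$1+\varphi=(1-2\ell\tau+\ell^2)^{-1/2}\le(1-\tau^2)^{-1/2}.$$
The variable $\tau$ is a coordinate of a uniform unit vector in $\mathbb R^n$, so $\mathbb E(1-\tau^2)^{-1}=\frac{n-2}{n-3}\le2$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $N\sqrt{2\beta}$ to $\mathbb E[w\varphi]$.

On $\mathcal G$ we have $|\tau|\le1/16$. Put $z=2\ell\tau/(1+\ell^2)$, so that $|z|\le1/16$. Then
$$(1-z)^{-1/2}\le1+\tfrac z2+z^2,\qquad z^2\le\frac{\ell^2}{64(1+\ell^2)}\le\sqrt{1+\ell^2}-1 .$$
Since $1+\varphi=(1+\ell^2)^{-1/2}(1-z)^{-1/2}$, it follows that $\varphi\le(1+\ell^2)^{-3/2}\,ru_1/\|x\|$ on $\mathcal G$. Applying (10) with $\chi=1-\mathbf 1_{\mathcal G}(1+\ell^2)^{-3/2}$ gives
$$\mathbb E[w\varphi\mathbf 1_{\mathcal G}]\le\frac r{\|x\|}\,\mathbb E[wu_1].\tag{12}$$

On $\mathcal G\cap\{w>0\}$ we have $r/2<G\nu+3r/8$, and hence
$$r<8G\nu\le G/4.\tag{13}$$
If $r\ge G/4$, the left side of (12) is therefore zero. Assume from now on that $r<G/4$.

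*Step 3: the first moment.* We claim that
$$\tfrac G4\,\mathbb E[wu_1]\le G_1\,\mathbb E[w\nu].\tag{14}$$
If $G_2\le G/2$, then $G_1\ge G/2$, and (14) follows from $u_1\le\nu$.

Suppose that $G_2>G/2$. Regard $w$ as a function of $H$, and let $\Omega$ be an antiderivative of it, which is Lipschitz. Rotations of the $(u_1,u_2)$-plane preserve $\mathbb E\,\Omega(H(u))$. The derivative of $H$ along these rotations is $G_2u_1-u_2(G_1+r'u_1)$. Differentiating under the expectation gives
$$\mathbb E[w\,u_1(G_2-r'u_2)]=G_1\,\mathbb E[wu_2].$$
The function $\chi=G_2-r'u_2-G/4$ is nonnegative and even in $u_1$. So (10) gives (14).

By (14), the right side of (12) is at most $\frac{4r}{\kappa G}\mathbb E[w\nu]$. Use (13) on $\mathcal G$, use $4r/G<1$ off $\mathcal G$, and then apply (11). In all cases,
$$\mathbb E[w\varphi]\le\frac{64\log(eN)}{\kappa(d-2)}+N\beta+N\sqrt{2\beta}.$$
Since $e\kappa N\le e^{d/A}$ and $\beta=e^{-\Omega(d)}$, this proves (9) for $A$ large enough. ∎

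### D. The Worst-Case Error

**Proof of Corollary A.7.** *Lower bounds.* Choose $a$ with $\mathrm{cap}(a)=1/(9M)$. Lemma A.10(c) gives $Tp(a)\le e/9<1/2$. By Theorem A.5(a),
$$\mathrm{Err}\ge\min\{\bar\Delta,2K(a)\Lambda\}.$$
In cases (a) and (b), Lemma A.10(b) gives $K(a)=(1+o(1))K_M=o(\kappa d)$, so the minimum is its second term. In case (b), the same lemma also gives $K(a)=(1+o(1))K_N$. In case (c), $K(a)\ge K_{9M}=\Omega(\kappa d/\log M)$.

*Upper bounds with stored scores.* Choose $a$ with $\mathrm{cap}(a)=4T_0^{1/(W+1)}/M$. Lemma A.10(c) gives $p(a)\ge T_0/(2T)$. In case (a), $K(a)=(1+o(1))K_M$. In case (c), $\mathrm{cap}(a)\le4/\sqrt M\le1/4$, so $K(a)\le\kappa/a^2=O(\kappa d/\log M)$.

Apply Theorem A.4 with $\eta=1/d$, $\epsilon=\Lambda/d$, $\delta=1/2$, initial bound $\bar\Delta+2\Lambda$, and the narrowest permitted interval of radii. It requires
$$O\big(\kappa d^2\log^2(\bar\Delta/\Lambda)\big)\cdot T/T_0$$
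rounds, which is at most $T$ for large $d$. The resulting error is $(2+o(1))K(a)\Lambda$.

*Upper bound with fresh scores.* Put $s=\log(2T)$, and choose $a$ with $\mathrm{cap}(a)=\frac2N\big(1+\frac s{W+1}\big)$. Lemma A.10 gives $p(a)\ge1-e^{-s}$ and $K(a)=(1+o(1))K_N$. The assumption on $N$ says that $K_N\ge1+\sqrt\kappa$, so $\bar K=(1+o(1))K_N$. By Theorem A.3(b),
$$\mathrm{Err}\le e^{-T/\bar K}\bar\Delta+2\bar K\Lambda .$$
The first term is $o(\Lambda)$ because $T\ge T_0$. ∎
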